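# Exact Minimax Rates for Stochastic Bandit Convex Optimization with Blocking Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic bandit convex optimization with blocking, any $p$ consecutive actions must be pairwise $\varepsilon$-separated, and the learner competes with the best feasible cycle. Li, Zhao, Kuroki and Tan bounded the minimax regret by expressions $\sqrt T[1+(\varepsilon\sqrt T)^{\alpha}]$, with $\alpha=\frac{d-1}{d+3}$ from below and, up to logarithms, $\alpha=\frac d{d+2}$ from above. We determine the regret up to constant factors. On the unit ball, for fixed $d\ge2$ and $p\ge3$, all $\varepsilon\le1/p$ and all $T$, it is
$$\Theta\big(\sqrt T\,[1+(\varepsilon\sqrt T)^{d/(d+4)}]\big),$$
with no logarithmic factor. We also remove the $\log^4T$ gap for $p=2$. For $p\ge 3$, the constant in our lower bound is independent of the period. At long horizons, the constant in our upper bound grows only as $p^{1/(d+4)}$. The upper bound holds on every convex body whose feasible cycles can be connected in bounded time.

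## 1 Introduction

Bandit convex optimization (BCO) asks a learner to minimize a convex loss from noisy values at the points it plays. If a measurement disturbs its surroundings, nearby points cannot be used again immediately. Li et al. (2026) model this by excluding the $\varepsilon$-neighborhood of each action for $p-1$ rounds. The target is then a set of $p$ separated points with the least average loss, and such sets form a nonconvex family.

For $L$-Lipschitz losses, under an inball condition, their main theorem gives regret
$$\widetilde O\big(\sqrt{pT}\,[1+(L\varepsilon\sqrt{pT})^{d/(d+2)}]\big).$$
Their lower bound has exponent $(d-1)/(d+3)$, with a coefficient of order at most $p^{-1-1/d}$. They match this exponent for $p=2$, losing a factor $\log^4T$. Three gaps therefore remain: the exponent for $p\ge3$, the logarithms for every $p$, and the dependence on $p$. We close the first two and reduce the third, at long horizons, to a factor $p^{1/(d+4)}$.

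Our upper bound maintains a convex estimate of the loss and pools observations on cells where this estimate is nearly affine. At accuracy $\delta$, about $\delta^{-d/2}$ cells suffice, which explains the exponent. Removing logarithms needs a stronger fact: if the cells are counted within each cube of side $\sqrt\delta$, even the *sum of the squared counts* is $O(\delta^{-d/2})$. We can therefore control errors locally, without a union bound over all cells. The estimate is then wrong in some places, and a penalty learned from the observations keeps the policy from being drawn to them.

Our lower bound constructs a convex loss for which a constant fraction of the $p$ points move independently through $d$-dimensional cubes while the cycle stays exactly optimal. Optimality is certified by a one-dimensional tiling argument.

We do not optimize the dependence on $d$. Like Li et al., we count interaction rounds and assume an oracle for approximate optimization over packings.

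**Related work.** Blocking bandits with finitely many arms were introduced by Basu et al. (2019). The closest work is Li et al. (2026). We use their transfer lemmas and their decomposition for $p=2$. The two-phase plan and the hiding of small bumps in a strongly convex region also follow their paper.

Without blocking, Agarwal et al. (2013) obtain $\widetilde O(\sqrt T)$ regret by shrinking a convex region, and our first phase is of this type. In one dimension, sharp rates are given by Carpentier et al. (2026) for optimization error, and by Gao and Gao for regret, as reported by He and Zhang (2026). The horizon exponent $(d+2)/(d+4)$ also occurs for twice-smooth losses (Liu et al., 2021). Our losses need not be smooth.

Our partition is a functional relative of economical cap coverings (Bárány and Larman, 1988) and of their analysis through volume duality (Arya et al., 2019). Its proof uses the logarithmic Laplace transform as in Klartag (2006) and Bubeck and Eldan (2015). The exploration bonuses are in the spirit of MOSS (Audibert and Bubeck, 2009). The period-two master is a form of regret balancing (Abbasi-Yadkori et al., 2020).

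## 2 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be a convex body, and let $f:\mathcal X\to[0,1]$ be convex and $L$-Lipschitz, with minimum $f^\star$. Playing $x_t$ reveals $Y_t=f(x_t)+\eta_t$. The noises are i.i.d., centered and $1$-sub-Gaussian; larger noise levels follow by rescaling. We write $\mathbb B$ for the Euclidean unit ball. The constants $c,C>0$ depend only on $d$ and may change between occurrences.

A *packing* is a $p$-tuple with pairwise distances at least $\varepsilon$, and we assume that $\mathcal X$ contains one. A policy is *admissible* if actions fewer than $p$ rounds apart are at distance at least $\varepsilon$. Write $\varphi[P]$ for the average of a function $\varphi$ over a packing $P$. Define
$$v(K)=\min_{P\subset K}f[P],\qquad v=v(\mathcal X),\qquad R_T=\mathbb E\sum_{t\le T}f(x_t)-Tv .$$

**Transfers.** We assume a known $H\ge p$ such that, from any packing or from the empty history, any packing can be reached in some order within $H$ admissible rounds. Li et al. (2026, Lemmas 3.1 and 3.2) prove that one may take

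- $H=2p-1$ if $\mathcal X$ contains a ball of radius $2(2p)^{1/d}\varepsilon$;
- $H=3p+4p^2/(D/\varepsilon-p+1)$ if $D=\operatorname{diam}\mathcal X\ge p\varepsilon$.

Observations made during transfers are discarded, and each transfer round is charged regret one. A complete cycle has nonnegative regret. Hence a procedure interrupted at time $T$ may be analyzed as if it had been completed, at an extra cost of at most $p$.

**Noise.** Noise terms selected by a predictable rule, and continued by independent copies, are again i.i.d. By Doob's inequality, their partial sums satisfy
$$\mathbb E\max_{n\le N}|S_n|^q\le C_qN^{q/2}\qquad(q\ge2).\tag{1}$$

**Lemma 2.1 (Noise above a bonus).** *Let $\delta>0$, $m\ge1$ and $\tau\ge m/\delta^2$. Then $\xi=\sup_{n\ge1}\big(|S_n|/n-\delta(\tau/n)^{2/3}\big)_+$ satisfies $\mathbb E\xi^r\le C_r\delta^r/m$ for every $r\ge2$.*

*Proof.* For dyadic $N$, put $z=N/\tau$ and $X=\max_{N\le n<2N}|S_n|/n$. By (1), $\mathbb EX^q\le C_q\delta^q(mz)^{-q/2}$. If $z\ge1$, this block contributes at most $C_r\delta^rz^{-r/2}/m$. If $z<1$, use $(X-b)_+^r\le X^{6r}b^{-5r}$ with $b=\delta(2z)^{-2/3}$, which gives $C_r\delta^rz^{r/3}/m$. Both series are geometric. ∎

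## 3 General Period: Upper Bound without Logarithms

The policy first finds a region of volume $O(p\varepsilon^d)$ that contains a good packing. It then learns a packing in that region. Appendix A contains the proofs.

### 3.1 Localization by volume

The following procedure uses two constants $\omega,\gamma$ that depend only on $d$. Ellipsoids are dilated about their centers.

**Algorithm 1 (Localization with accuracy $\Delta\in(0,1]$).** Start with $K_0=\mathcal X$, $\theta_0=2$ and any packing $\widehat P$. At level $k=0,1,\dots$, put $a_k=2^{-k}$ and $n_k=p\lceil a_k^{-3/2}\Delta^{-1/2}/p\rceil$.

1. If $a_k<\Delta$, *commit*: cycle $\widehat P$ for all remaining rounds.
2. Take affine coordinates in which $\mathbb B\subset K_k\subset d\mathbb B$. The *boxes* are the cubes of the grid of mesh $\omega$ that lie in $K_k$. They are translates of one another. If a box does not contain $p$ points at mutual distance at least $2\varepsilon$ in the original metric, *return* $K_k$.
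3. Otherwise test each box by cycling such a tuple for $n_k$ rounds. Stop and discard the box if, at the end of a cycle, the sum of $Y_t-\theta_k$ over its test exceeds $n_ka_k$. If all boxes are discarded, commit.
4. Let $\mu_k$ be the least empirical mean of a remaining box, and replace $\widehat P$ by its tuple. *Accept* the remaining boxes with mean at most $\mu_k+a_k/4$. Let $\mathcal E$ be the inscribed John ellipsoid of their convex hull. Set $K_{k+1}=K_k\cap\gamma\mathcal E$ and $\theta_{k+1}=\mu_k+a_k$.

**Lemma 3.1 (Localization).** *There is a random variable $Z\ge0$ with $\mathbb EZ\le C\Delta$ such that:*

*(a) Level $k$ has at most $C$ tests, whose total loss above $f^\star$ is at most $Cn_k(a_k+Z)+Cp$.*

*(b) If the algorithm commits, then $f[\widehat P]\le f^\star+C(\Delta+Z)$.*

*(c) If it returns $K$, then $v(K)\le v+CZ$ and $\operatorname{vol}(K+\varepsilon\mathbb B)\le Cp\varepsilon^d$.*

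*The lemma also holds for $p=1$, in which case the algorithm never returns a region.*

All $p$ observations of a test cycle are used, so this phase does not cost $\sqrt{pT}$.

### 3.2 Refinement by convex envelopes

Suppose that $K$ is returned, and condition on the history so far. Extend $f$ to a convex $L$-Lipschitz function on $\mathbb R^d$. By John's theorem, $K+\varepsilon\mathbb B\subset z+\Sigma\mathbb B$ for some $z$ and some matrix $\Sigma\succeq\varepsilon I$ with $\det\Sigma\le Cp\varepsilon^d$.

Throughout the refinement we use the coordinates in which $x$ stands for $z+(\Sigma/L)^{1/2}x$. Packings keep their original meaning. Now both $K$ and all subgradients of $f$ lie in $E=(L\Sigma)^{1/2}\mathbb B$. For $h=\sqrt\delta$, expanding the product over the semiaxes of $E$ gives
$$\operatorname{vol}(E+h\mathbb B)\le Ch^dM(\delta),\qquad M(\delta):=1+\sqrt p\,\big[(L\varepsilon/\delta)^{1/2}+(L\varepsilon/\delta)^{d/2}\big].\tag{2}$$

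We estimate $g(x)=f(x)+\|x\|^2$. The known quadratic term limits how far an estimation error can spread. Given a bounded estimate $u:K\to\mathbb R$, define its *envelope*
$$U(x)=\max_{s\in\Gamma}\inf_{y\in K}\{u(y)+\langle s,x-y\rangle\},\qquad\Gamma=3E+2h\mathbb B.\tag{3}$$
This function is convex, and $U\le u$ on $K$. Fix $\lambda=1/32$ and a grid of half-open cubes $Q$ of side $h$.

**Lemma 3.2 (Partition with square-summable counts).** *The set $K$ has a partition into cells $\mathcal C_i$, each contained in a cube $Q(i)$, with affine functions $\ell_i$ and ellipsoids $\mathcal E_i\subset K+h\mathbb B$ of diameter at most $2h$, such that:*

*(a) $\ell_i\le U\le\ell_i+\delta$ on $\mathcal E_i$;*

*(b) $y+(x-y)/\lambda\in\mathcal E_i$ for all $x,y\in\mathcal C_i$;*

*(c) the numbers $m_Q$ of cells in the cubes satisfy $\sum_Qm_Q^2\le CM(\delta)$.*

For such a partition, put
$$\tau=\lceil\delta^{-2}+H\delta^{-1}\log(e/\delta)\rceil,\qquad n=p\lceil M(\delta)\tau/p\rceil,\qquad b_i(j)=\delta\,(m_{Q(i)}\tau/j)^{2/3}.$$
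Obtain $\beta_i(j)$ by clipping $b_i(j)$ to $[\delta,1]$ and rounding up to a power of two. Set $\beta_i(0)=1$.

**Algorithm 2 (Refinement).** Start with $u(x)=1+\|x\|^2$. For $\delta=1,\frac14,\frac1{16},\dots$, run the following epoch with fresh statistics.

1. Form $U$ and its partition. Let $N_i$ be the current number of observations in $\mathcal C_i$.
2. Divide the successive observations in each cube $Q$ into *windows* of lengths $\tau,2\tau,3\tau,\dots$. The *penalty* $\pi_Q$ is the maximum of zero and the means of $Y_t+\|x_t\|^2-U(x_t)$ over the completed windows.
3. Play $n/p$ cycles using the index
$$I(x)=U(x)-\|x\|^2+\pi_{Q(i)}-\beta_i(N_i)/\lambda\qquad(x\in\mathcal C_i).$$
Before the first cycle, and between cycles whenever $I$ has changed, transfer to a packing in $K$ that minimizes $I[P]$ to within $\delta$.
4. For each sampled cell, let $\widehat r_i$ be the mean of $Y_t+\|x_t\|^2-\ell_i(x_t)$ over its observations. The next estimate on that cell is
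$$u'(x)=\min\{1+\|x\|^2,\ \ell_i(x)+(1-\lambda)\widehat r_i+b_i(N_i)\}.$$
On unsampled cells, set $u'(x)=1+\|x\|^2$.

**Proposition 3.3 (Cost of an epoch).** *The expected regret of an epoch relative to $v(K)$, including transfers, is at most $C\delta n$.*

**Combined regret bound.** Running Algorithm 1 and then, if it returns a region, Algorithm 2 gives our main upper bound.

**Theorem 3.4 (General-period upper bound).** *For all $d\ge1$, $p\ge2$, $T\ge1$ and $\Delta\in(0,1]$, this policy is admissible and satisfies*
$$R_T\le C\Big\{T\Delta+M(\Delta)\big[\Delta^{-1}+H\log^2(e/\Delta)\big]\Big\}.\tag{4}$$
*Put $\kappa=L\varepsilon\sqrt T$ and $\Psi=1+(p\kappa)^{1/5}+(p\kappa^d)^{1/(d+4)}$. The choice $\Delta=\min\{1,\Psi/\sqrt T\}$ gives*
$$R_T\le C\sqrt T\,\Psi+CH\min\{\sqrt T\,\Psi,\ \Psi^2\log^2(eT)\}.\tag{5}$$
*In particular, $R_T\le C_{d,p,H}\sqrt T\,[1+(L\varepsilon\sqrt T)^{d/(d+4)}]$.*

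## 4 General Period: Matching Lower Bound

Let $\mathfrak R_T$ be the minimax regret on $\mathcal X=\mathbb B$ over convex $1$-Lipschitz losses with values in $[0,1]$, under standard Gaussian noise.

**Theorem 4.1 (Lower bound uniform in the period).** *For all $d\ge2$, $p\ge3$, $0<\varepsilon\le1/p$ and $T\ge1$,*
$$\mathfrak R_T\ge c\sqrt T\,\big[1+(\varepsilon\sqrt T)^{d/(d+4)}\big],$$
*where $c>0$ depends only on $d$.*

Rotating an optimal packing of a radial loss moves its points along spheres, which leaves $d-1$ dimensions in which to hide a bump. The next proposition supplies all $d$ dimensions, for a constant fraction of the points at once. It is stated for separation one.

**Proposition 4.2 (Flexible optimal packings).** *Let $d\ge2$. There is $\rho\in(0,1/(2\sqrt d)]$, depending only on $d$, with the following property. For each $p\ge3$ there are a convex $C$-Lipschitz function $\Phi$ on $\mathbb R^d$, with $\Phi\ge-1$ and $\Phi(0)\le C$, and $k\ge p/12$ axis-parallel cubes $B_j=B_1+5.7(j-1)e_1$ of side $\rho$, such that:*

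*(a) Every choice of points $x_j\in B_j$, $1\le j\le k$, extends to a packing in $p\mathbb B$ that minimizes $\Phi[P]$ over all packings in $\mathbb R^d$. The minimum is at most $C$.*

*(b) Near the convex hull of the cubes, $\Phi$ is smooth and $\nabla^2\Phi\succeq c\operatorname{diag}(p^{-2},1,\dots,1)$.*

Appendix B proves both statements.

**Corollary 4.3 (Minimax rate for $p\ge3$).** *In the range of Theorem 4.1,*
$$c\sqrt T\big[1+(\varepsilon\sqrt T)^{\frac d{d+4}}\big]\le\mathfrak R_T\le C_{d,p}\sqrt T\big[1+(\varepsilon\sqrt T)^{\frac d{d+4}}\big].$$
*Moreover, for each such $p$ and $\varepsilon$ and all sufficiently large $T$,*
$$c\le\frac{\mathfrak R_T}{\varepsilon^{d/(d+4)}\,T^{(d+2)/(d+4)}}\le C\,p^{1/(d+4)}.$$

*Proof.* Here $D/\varepsilon\ge2p$, so we may take $H=7p$. Apply Theorems 3.4 and 4.1. For the last inequality, note that $\Psi\sim(p\kappa^d)^{1/(d+4)}$ and $\Psi\log^2(eT)=o(\sqrt T)$ as $T\to\infty$. ∎

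We leave open whether the factor $p^{1/(d+4)}$ is necessary, and whether Theorem 4.1 extends to the whole inball range $\varepsilon\le1/[2(2p)^{1/d}]$.

## 5 Period Two: The Exact Minimax Rate

Let $p=2$, and suppose that $\mathcal X$ contains a ball of radius $r_0>\varepsilon$. Li et al. (2026, Section 5 and Lemma 5.1) show that, for $0<\theta\le1/2$, there are $N\le C\theta^{-(d-1)}$ unit vectors $u$ with the following property. The convex *branches*
$$\mathcal K_u=\{(x,y)\in\mathcal X^2:\langle u,x-y\rangle\ge\varepsilon(1+\theta^2)\}$$
consist of packings, and the least loss $v_*$ on their union is at most $v+2\varepsilon\theta^2/r_0$.

Each branch is a convex body in $\mathbb R^{2d}$, since $\varepsilon(1+\theta^2)<2r_0$. We run Algorithm 1 with period one on each branch and allocate queries among the branches by an index rule. Appendix C gives the rule and its analysis.

**Theorem 5.1 (Period-two upper bound).** *For every $T\ge1$, there is an admissible policy with*
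$$R_T\le C\sqrt T\,\big[1+(\varepsilon\sqrt T/r_0)^{(d-1)/(d+3)}\big].$$

**Corollary 5.2 (Minimax rate for period two).** *For $d\ge2$, $p=2$, $0<\varepsilon\le1/(2\cdot4^{1/d})$ and $T\ge1$,*
$$c\sqrt T\big[1+(\varepsilon\sqrt T)^{\frac{d-1}{d+3}}\big]\le\mathfrak R_T\le C\sqrt T\big[1+(\varepsilon\sqrt T)^{\frac{d-1}{d+3}}\big].$$

*Proof.* The left inequality is the lower bound in Corollary 5.3 of Li et al. (2026). The right one is Theorem 5.1 with $r_0=1$. ∎

## A Proofs of the General-Period Upper Bound

### A.1 Localization

*Proof of Lemma 3.1.* Choose $\gamma\ge d$ so that a convex set containing an ellipsoid $\mathcal E$, and of volume at most $(16d)^d\operatorname{vol}\mathcal E$, lies in $\gamma\mathcal E$. This is possible because the convex hull of a ball and a distant point has large volume. By John's theorem, choose $r\in(0,1]$ so that every convex subset of $d\mathbb B$ of volume at least $(16\gamma)^{-d}\operatorname{vol}\mathbb B$ contains a ball of radius $r$. Set $\omega=r/(2\sqrt d)$. Each level then has at most $C$ boxes.

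Give every potential test its own noise sequence. For $a_k\ge\Delta$, let $\zeta_k$ be the maximum of $|S_j|/n_k$ over $j\le n_k$ and over the sequences of level $k$. Call the level *bad* if $\zeta_k>a_k/16$, and put $Z=16\sum_{k\text{ bad}}\zeta_k$. By (1),
$$\mathbb EZ\le C\sum_ka_k^{-7}\,\mathbb E\zeta_k^8\le C\sum_k\Delta^2/a_k\le C\Delta .$$
Always $\zeta_k\le a_k+Z$. Also $a_k\le Z$ if some level $j\le k$ is bad.

**Before the first bad level.** Let $S(a)=\{x\in\mathcal X:f(x)\le f^\star+a\}$. Convexity gives $\operatorname{vol}S(ta)\ge t^d\operatorname{vol}S(a)$ for $t\le1$. We claim that, if no level before $k$ is bad,
$$S(a_k)\subset K_k,\qquad\operatorname{vol}K_k\le(2\gamma)^d\operatorname{vol}S(a_k),\qquad a_k\le\theta_k-f^\star\le3a_k.\tag{6}$$
This holds for $k=0$. Suppose that it holds at a level $k$ that runs its tests and is not bad. Write $a=a_k$ and use the coordinates of that level. By (6), $S(a/8)$ contains a ball $o+r\mathbb B$. Hence every point of $\frac12(o+S(a/8))$ lies in a box contained in $S(a/8)$.

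Such boxes are not discarded, and their empirical means are at most $f^\star+3a/16$. Every completed test has mean at least $f^\star-a/16$. Thus these boxes are accepted, and $\theta_{k+1}-f^\star\in[15a/16,19a/16]$, as required. The convex hull $A$ of the accepted boxes satisfies
$$\operatorname{vol}A\ge2^{-d}\operatorname{vol}S(a/8)\ge8^{-d}\operatorname{vol}S(a/2).$$

The tuple of an accepted box has true mean at most $f^\star+a/2$, so its centroid lies in $S(a/2)$. Therefore
$$A\subset S':=S(a/2)+r\mathbb B\subset2S(a/2)-o .$$
It follows that $\operatorname{vol}S'\le16^d\operatorname{vol}A\le(16d)^d\operatorname{vol}\mathcal E$, and so $S(a/2)\subset S'\subset\gamma\mathcal E$. Finally, $\operatorname{vol}(\gamma\mathcal E)\le\gamma^d\operatorname{vol}S'\le(2\gamma)^d\operatorname{vol}S(a/2)$. This proves (6) at level $k+1$.

**On every sample path.** A box that is not discarded has empirical mean at most $\theta_k+a_k$. Thus $\theta_{k+1}\le\theta_k+2a_k$. Using (6) up to the first bad level and summing afterwards, we obtain
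$$\theta_k\le f^\star+3a_k+7Z\tag{7}$$
at every level reached.

Before the last cycle of a test, the sum of $Y_t-\theta_k$ is at most $n_ka_k$. The loss of that test above $f^\star$ is therefore at most $n_k(4a_k+7Z+\zeta_k)+p$. This proves (a).

At the start of level $k\ge1$, the tuple $\widehat P$ lies in $K_k$, because $A\subset d\mathcal E\subset\gamma\mathcal E$. It also satisfies
$$f[\widehat P]\le\theta_{k-1}+a_{k-1}+\zeta_{k-1}\le f^\star+C(a_k+Z).\tag{8}$$
The last bound is trivial for $k=0$. A commitment in step 1 has $a_k<\Delta$. A commitment in step 3 requires a bad level $j\le k$, so $a_k\le Z$. This proves (b).

Suppose that $K_k$ is returned. If $k=0$, then $v(K_k)=v$. If an earlier level is bad, (8) gives $v(K_k)\le v+CZ$. Otherwise, $S(a_k)$ contains a box of level $k-1$, and hence $p$ points that are $2\varepsilon$-separated. Any $p-1$ points block at most $p-1$ of them. A packing with a point outside $S(a_k)$ can therefore be strictly improved, and $v(K_k)=v$.

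Finally, a maximal $2\varepsilon$-separated subset of a box at level $k$ has fewer than $p$ points. Since at most $C$ translates of a box cover $K_k$, at most $Cp$ balls of radius $3\varepsilon$ cover $K_k+\varepsilon\mathbb B$. This proves (c). ∎

### A.2 The partition

*Proof of Lemma 3.2.* Write $U(x)=\max_{s\in\Gamma}\{\langle s,x\rangle-u^*(s)\}$, where $u^*(s)=\sup_{y\in K}\{\langle s,y\rangle-u(y)\}$ is finite and convex. Define
$$\psi(x)=\log\int_\Gamma e^{(\langle s,x\rangle-u^*(s))/\delta}\,ds+\frac{\|x\|^2}{2\delta}.$$
The normalized integrand is a log-concave density. Denote its mean by $\bar s(x)$ and its covariance by $\operatorname{Cov}_x$. Then
$$\nabla\psi(x)=\frac{\bar s(x)+x}\delta,\qquad\nabla^2\psi(x)=\frac{\operatorname{Cov}_x}{\delta^2}+\frac I\delta .$$
Put $\|w\|_x^2=w^\top\nabla^2\psi(x)w$, so that $\|w\|\le h\|w\|_x$.

A centered log-concave random variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ (Bubeck and Eldan, 2015, Lemma 2). Hence $\psi$ is self-concordant. By Nesterov and Nemirovskii (1994, Theorem 2.1.1),
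$$\tfrac12\|\cdot\|_z\le\|\cdot\|_y\le2\|\cdot\|_z\qquad\text{if }\|y-z\|_z\le\tfrac12.\tag{9}$$

**Affine approximation.** Let $s(x)$ attain the maximum in $U(x)$. It is both a subgradient of $U$ at $x$ and a mode of the density above. An isotropic log-concave density is at least $c$ on the ball of radius $1/9$ (Lovász and Vempala, 2007, Theorem 5.14). It is then at least $c$ on the convex hull of that ball and a mode, so every mode has norm at most $C$. Consequently,
$$|\langle s(x)-\bar s(x),w\rangle|\le C\delta\|w\|_x .$$
Let $w=y-z$ with $\|w\|_z\le1/2$. By (9), $\langle\bar s(y)-\bar s(z),w\rangle\le4\delta\|w\|_z^2$. Therefore
$$0\le U(y)-U(z)-\langle s(z),w\rangle\le\langle s(y)-s(z),w\rangle\le C\delta\|w\|_z.$$
Write $\mathcal D(z,r)=\{y:\|y-z\|_z\le r\}$. For a small $c_0\le1/2$ depending only on $d$, the ellipsoid $\mathcal D(z,c_0)\subset z+h\mathbb B$ satisfies (a).

**The cells.** Put $r=c_0\lambda/3$. Successively choose centers $z_j\in K$ outside all earlier sets $\mathcal D(z_i,r)$. The sets $\mathcal D(z_j,r/5)$ are disjoint: a common point for $i<j$ would give $\|z_j-z_i\|_{z_i}\le r/5+4r/5$ by (9). Also by (9),
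$$\int_{\mathcal D(z_j,r/5)}\sqrt{\det\nabla^2\psi}\ge c.$$
The selection therefore terminates with a cover of $K$. Assign each point to the first set $\mathcal D(z_j,r)$ containing it, and split the resulting sets along the grid. Give each nonempty piece the ellipsoid $\mathcal D(z_j,c_0)$. Property (b) follows from $r+2r/\lambda\le c_0$.

**Counting.** If $z_j$ contributes a cell to $Q$, then $\mathcal D(z_j,r/5)\subset Q^+:=Q+2h\mathbb B$. By Cauchy–Schwarz,
$$m_Q^2\le C\Big(\int_{Q^+}\sqrt{\det\nabla^2\psi}\Big)^2\le Ch^d\int_{Q^+}\det\nabla^2\psi .$$
The relevant sets $Q^+$ have bounded overlap and lie in $E+Ch\mathbb B$. The map $\nabla\psi$ is injective and sends this set into $C\delta^{-1}(E+h\mathbb B)$. A change of variables and (2) give
$$\sum_Qm_Q^2\le Ch^d\delta^{-d}\operatorname{vol}(E+h\mathbb B)\le CM(\delta).\qquad∎$$

### A.3 The refinement epochs

*Proof of Proposition 3.3.* Primes refer to the next epoch. Let $\xi_i$ be the variable of Lemma 2.1 for the noise in $\mathcal C_i$, with bonus $b_i$. Conditionally on the start of the epoch,
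$$\mathbb E\sum_{i:Q(i)=Q}\xi_i^r\le C_r\delta^r\qquad(r\ge2).\tag{10}$$
There are at most $CM(\delta)$ cells, and at most that many cubes meet $K$.

**Step 1: underestimation is locally small.** For $x\in\mathbb R^d$, define
$$V(x)=\sup_{w\in K+h\mathbb B}\big(g(w)-U(w)-\tfrac14\|w-x\|^2\big)_+ .$$
We show that $\mathbb EV(x)^2\le C\delta^2$ in every epoch.

At $w\in K+h\mathbb B$, the function $g$ has a subgradient $s\in\Gamma$ with $g(y)\ge g(w)+\langle s,y-w\rangle+\|y-w\|^2$. Using this $s$ in (3) gives
$$g(w)-U(w)\le\sup_{y\in K}\{g(y)-u(y)-\|y-w\|^2\}.\tag{11}$$
In particular, $V=0$ in the first epoch.

Put $r_i=g-\ell_i$ and $R_i=\max_{\mathcal E_i}(r_i)_+$. Lemma 3.2(a) and the diameter bound imply
$$R_i\le V(x)+\tfrac12\|y-x\|^2+3\delta\qquad(x\in\mathbb R^d,\ y\in\mathcal C_i).\tag{12}$$
Convexity of $r_i$ and Lemma 3.2(b) imply
$$r_i(x)\le(1-\lambda)r_i(y)+\lambda R_i\qquad(x,y\in\mathcal C_i).\tag{13}$$
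The mean noise in a sampled cell has absolute value at most $b_i(N_i)+\xi_i$. Averaging (13) over the sampled points $y$ therefore gives $g-u'\le\xi_i+\lambda R_i$ on $\mathcal C_i$. This also holds on unsampled cells, since $f\le1$ on $K$.

Apply (11) in the next epoch, together with (12) and the inequality $\|y-w\|^2+\frac14\|w-x\|^2\ge\frac15\|y-x\|^2$. We obtain
$$V'(x)\le\lambda V(x)+\delta+\max_i\big(\xi_i-\tfrac1{10}\operatorname{dist}(x,Q(i))^2\big)_+ .$$

The last term has second moment at most $C\delta^2$. Indeed, (10) handles the boundedly many cubes within distance $h$ of $x$. For the other cubes, $(\xi-t)_+^2\le\xi^{d+2}/t^d$ and (10) give a total of at most
$$C\delta^{d+2}\sum_{Q:\operatorname{dist}(x,Q)>h}\operatorname{dist}(x,Q)^{-2d}\le C\delta^2.$$
Thus $\|V'(x)\|_{L^2}\le\lambda\|V(x)\|_{L^2}+C\delta$. Since $\delta'=\delta/4$ and $\lambda<1/4$, the claim follows by induction.

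**Step 2: penalties cover underestimation at the played points.** Sums over $t$ run over the $n$ cycle rounds of the epoch. Let $\pi_t$ and $\beta_t$ be the penalty and bonus at $x_t$ at the start of its cycle. We claim that
$$\mathbb E\sum_t\big[(g-U)(x_t)-\pi_t\big]\le C\delta n.\tag{14}$$

For a cube $Q$ meeting $K$, put $G_Q=\sup_{Q\cap K}(g-U)_+$. Step 1, applied at the center of $Q$, gives $\mathbb EG_Q^2\le C\delta^2$. Let $\zeta_Q$ be the supremum over $j$ of $j^{1/4}$ times the absolute mean noise in window $j$. By (1), $\mathbb E\zeta_Q^8\le C\sum_jj^2(j\tau)^{-4}\le C\delta^8$. At all times,
$$\pi_Q\le G_Q+\zeta_Q.\tag{15}$$

Suppose that $Q$ completes $J$ windows. Let $\pi^{(j)}$ be its penalty after $j$ windows, with $\pi^{(j)}=0$ for $j\le0$. Since $\tau\ge p$, every round in window $j$ has $\pi_t\ge\pi^{(j-2)}$. The observed mean of that window is at most $\pi^{(j)}$. Telescoping gives
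$$\sum_{j\le J}j\tau\,(\pi^{(j)}-\pi^{(j-2)})\le2J\tau\pi^{(J)}.$$
Adding the noise and the unfinished window, the contribution of $Q$ to the sum in (14) is at most
$$2J\tau(G_Q+\zeta_Q)+J^{7/4}\tau\zeta_Q+(J+1)\tau G_Q\le C\delta\tau\big[1+J^2+(G_Q/\delta)^2+(\zeta_Q/\delta)^8\big],$$
by Young's inequality. The quantities $\tau J^2$ sum to at most $2n$ over the cubes, and $\tau M(\delta)\le n$. This proves (14).

**Step 3: bonuses and transfers.** At the start of a cycle, a count lags by fewer than $p$ observations. With $N_i$ now denoting the final count,
$$\sum_t\beta_t\le\sum_i\big[p+2\delta N_i+6\delta(m_{Q(i)}\tau)^{2/3}N_i^{1/3}\big]\le C\delta\sum_i(N_i+m_{Q(i)}\tau)\le C\delta n.\tag{16}$$
Here we used $p\le\delta\tau$ and $\sum_im_{Q(i)}=\sum_Qm_Q^2$.

Each $\beta_i$ changes at most $\log_2(1/\delta)$ times, and at most $n/\tau$ windows are completed. Transfers therefore cost at most $CHM(\delta)\log(e/\delta)\le C\delta n$.

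**Step 4: overestimation at an optimal packing contracts.** Fix an optimal packing $P^\star$ in $K$, and put $\Omega=\mathbb E\,(U-g)_+[P^\star]$. Let $\pi$ and $\beta$ denote the final penalty and bonus, viewed as functions on $K$.

Penalties increase and bonuses decrease during the epoch. Thus every played packing $P$ satisfies, at the start of its cycle,
$$I[P]\le v(K)+(U-g)_+[P^\star]+\pi[P^\star]-\beta[P^\star]/\lambda+\delta .$$
Sum over the cycles and use $I(x_t)=f(x_t)-[(g-U)(x_t)-\pi_t]-\beta_t/\lambda$. By (14)–(16),
$$\mathbb E\sum_t(f(x_t)-v(K))+\frac n\lambda\,\mathbb E\beta[P^\star]\le n(\Omega+C\delta).\tag{17}$$
Both terms on the left are nonnegative. In particular, $\mathbb E\beta[P^\star]\le\lambda\Omega+C\delta$.

Let $x$ lie in a sampled cell $\mathcal C_i$. Applying (13) with the sampled points on its left side gives
$$\widehat r_i\le(1-\lambda)r_i(x)+\lambda R_i+b_i(N_i)+\xi_i .$$
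We have $-r_i(x)\le(U-g)(x)$, and $R_i\le V(x)+3\delta$ by (12). Substituting into $u'$, and using $U'\le u'\le g+1$ on $K$, yields
$$(U'-g)_+(x)\le2\lambda(U-g)_+(x)+V(x)+3\delta+\xi_i+2\beta(x).$$
This also holds on unsampled cells, where $\beta=1$. Averaging over $P^\star$ gives
$$\Omega'\le4\lambda\Omega+C\delta=\Omega/8+C\delta .$$
Initially $\Omega\le1=\delta$, so $\Omega\le C\delta$ in every epoch. The proposition follows from (17) and Step 3. ∎

### A.4 Combining the phases

*Proof of Theorem 3.4.* By Lemma 3.1(a), the expected cost of the tests and transfers in Algorithm 1 is at most
$$C\sum_{k:a_k\ge\Delta}(n_ka_k+H)\le C\big(\Delta^{-1}+H\log(e/\Delta)\big).$$
Committing to $\widehat P$, or replacing $v$ by $v(K)$, costs at most $CT\Delta$ in expectation.

By Proposition 3.3, the epochs with $\delta\ge\Delta$ cost at most
$$C\sum_{\delta\ge\Delta}M(\delta)\big[\delta^{-1}+H\log(e/\delta)\big]\le CM(\Delta)\big[\Delta^{-1}+H\log^2(e/\Delta)\big].$$
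A later epoch can start only if the planned lengths $n$ of its predecessors sum to at most $T$. Each planned length is at most $C$ times the previous one. The later epochs that can start thus have total planned length at most $CT$, and cost at most $CT\Delta$. This proves (4).

If $\Psi>\sqrt T$, then (5) follows from $R_T\le T$. Otherwise $L\varepsilon/\Delta=\kappa/\Psi$, and the definition of $\Psi$ gives $M(\Delta)\le3\Psi^2$. Substitute this into (4) and use $\log^2(e/\Delta)\le\min\{C/\Delta,\log^2(eT)\}$. The last assertion follows from $1/5\le d/(d+4)$. ∎

## B Proof of the General-Period Lower Bound

Sections B.1 and B.2 prove Proposition 4.2. There the separation is one, and we write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$.

### B.1 Tilings for $p\ge7$

Define
$$S=\{y:\|y\|\le\tfrac12,\ y_1\ge\tfrac{\sqrt3}2\|y\|\},\qquad r(y)=\sqrt{1-\|y\|^2}-\tfrac12 .$$
Two vectors in $S$ form an angle of at most $60^\circ$, so $\|y-y'\|\le\max\{\|y\|,\|y'\|\}$. Consequently,
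$$\sqrt{1-\|y-y'\|^2}\ge r(y)+r(y'),\quad\text{with equality if }y'=0.\tag{18}$$
We associate with $(t,y)$ the *rod* $[t-r(y),t+r(y)]$.

Put $k=\lfloor(p-1)/6\rfloor\ge p/12$, $\Lambda=p-0.3k$ and $q(s)=1-s^2/p^2$. On the convex set $\mathcal T=[-\frac{\Lambda-1}2,\frac{\Lambda-1}2]\times S$, define
$$\Phi_0(t,y)=-\int_{t-r(y)}^{t+r(y)}q(s)\,ds=-2r+\frac{2rt^2}{p^2}+\frac{2r^3}{3p^2}.$$

On $S$ we have $0.36\le r\le0.5$, $\|\nabla r\|\le0.6$ and $-\nabla^2r\succeq I$. In the coordinates $(t/p,y)$, the two diagonal blocks of $\nabla^2\Phi_0$ are therefore at least $1.4$ and $1.4I$. The off-diagonal block has norm at most $1.2$. Hence $\nabla^2\Phi_0\succeq0.2\operatorname{diag}(p^{-2},1,\dots,1)$ in the original coordinates. Also $-1\le\Phi_0\le0$ and $\|\nabla\Phi_0\|\le2$.

Extend $\Phi_0$ by
$$\Phi(x)=\min_{z\in\mathcal T}\{\Phi_0(z)+4\|x-z\|\}.$$
This function is convex, $4$-Lipschitz, at least $-1$, and equal to $\Phi_0$ on $\mathcal T$.

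**A bound for every packing.** Given $x$, let $z=(t,y)$ attain the minimum above, and put $a=\|x-z\|$. Let $J(x)\subset[-\Lambda/2,\Lambda/2]$ be the open interval with center $t$ and half-length $(r(y)-2a)_+$. Since $0\le q\le1$ on $[-\Lambda/2,\Lambda/2]$, we have $\Phi(x)\ge-\int_{J(x)}q$.

If $\|x-x'\|\ge1$, then $J(x)$ and $J(x')$ are disjoint. To see this, put $s_0=\sqrt{1-\|y-y'\|^2}$. The convex function $s\mapsto\sqrt{s^2+\|y-y'\|^2}$ is at most $1/2$ at zero and equals one at $s_0\le1$. It is therefore at most $1-(s_0-s)/2$ on $[0,s_0]$. Since $\|z-z'\|\ge1-a-a'$, (18) gives
$$|t-t'|\ge s_0-2a-2a'\ge(r(y)-2a)+(r(y')-2a').$$
Thus every packing satisfies
$$p\,\Phi[P]\ge-\int_{-\Lambda/2}^{\Lambda/2}q.\tag{19}$$

**Packings that attain the bound.** Tile $[-\Lambda/2,\Lambda/2]$ by $k$ blocks of six rods, followed by $p-6k\ge1$ unit rods. In each block, use the lengths
$$1,\ l_1,\ 1,\ l_2,\ 1,\ l_3,\qquad l_i\in[0.8,1],\qquad l_1+l_2+l_3=2.7 .$$
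The first and last rods of the tiling have unit length, and $[0.8,1]\subset2r(S)$. Hence every rod comes from a point of $\mathcal T$.

Of any two adjacent rods, one has unit length and thus $y=0$. Their points are at distance one by (18). Nonadjacent rods have centers more than one apart. The points therefore form a packing in $p\mathbb B$, and it attains equality in (19).

When $l_1=l_2=l_3=0.9$, the fourth point of a block may be chosen in the interior of $\mathcal T$. Move it anywhere in a cube of side $\rho$ around that position. Its coordinate $y$ determines $l_2$, and its coordinate $t$ then determines $l_1$ and $l_3$. If $\rho$ is small in terms of $d$ only, all three lengths stay in $[0.8,1]$. Every block keeps length $5.7$, so the blocks do not affect one another. This proves Proposition 4.2 for $p\ge7$.

### B.2 A bent chain for $3\le p\le6$

Let $\phi(r)=\sqrt{1-r^2}$ for $0\le r\le3/5$, and $\phi(r)=16/5-4r$ for $r\ge3/5$. This function is concave, nonincreasing, $4$-Lipschitz, and at most $\sqrt{(1-r^2)_+}$. For a unit vector $w$, let $r_w(x)$ be the distance from $x$ to the line $\mathbb Rw$. Then
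$$A_w(x)=\langle w,x\rangle+\phi(r_w(x))$$
is concave.

Put $n=p-2$ and $w=-e_1\cos\alpha+e_2\sin\alpha$, where $\alpha>0$ is a small absolute constant. Let $\Phi$ be the maximum of the three convex functions
$$\Phi_-=\langle w,x\rangle+4r_w(x)-\tfrac12,\qquad\Phi_\circ=2-A_w(x)-A_{e_1}(x),\qquad\Phi_+=\frac{t-1/2}n+5\|y\|.$$

If $\langle e_1,z\rangle\le0$, then $\langle w,z\rangle\ge-r_w(z)\tan\alpha$. Hence $\max\{\Phi_-,\Phi_+\}\ge-1/2$ everywhere. If in addition $\|z\|\ge1$, then
$$\langle w,z\rangle\ge\phi(r_w(z)).\tag{20}$$
This is immediate when $\langle w,z\rangle\ge0$. Otherwise $r_w(z)\ge\cos\alpha$, and then $\phi(r_w(z))\le-r_w(z)\tan\alpha$ for small $\alpha$.

Order any packing by first coordinate as $x_{-1},x_0,x_1,\dots,x_n$, with $x_j=(t_j,y_j)$. Inequality (20) and the Lipschitz property of $\phi$ give
$$\Phi_-(x_{-1})\ge A_w(x_0)-\tfrac12 .$$
In the same way, $t_1\ge A_{e_1}(x_0)-4\|y_1\|$. The triangle inequality gives $t_{j+1}\ge t_j+1-\|y_j\|-\|y_{j+1}\|$. Therefore
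$$\sum_{j=1}^n\Phi_+(x_j)\ge A_{e_1}(x_0)+\frac{n-2}2 .$$
Adding $\Phi_\circ(x_0)$ shows that $p\,\Phi[P]\ge(n+1)/2$ for every packing.

For $x_0$ near the origin, take $x_{-1}=A_w(x_0)w$ and $x_j=(A_{e_1}(x_0)+j-1)e_1$ for $1\le j\le n$. Consecutive points are at distance one, and the last two displayed inequalities are equalities.

At $\alpha=0$ and $x_0=0$, these points are $-e_1,0,e_1,\dots,ne_1$. There the maximum defining $\Phi$ is attained strictly by $\Phi_-$ at $x_{-1}$, by $\Phi_\circ$ at $x_0$, and by $\Phi_+$ at the other points. Nonconsecutive points are more than one apart. By continuity, these properties persist for small $\alpha$ and $x_0$. Hence every $x_0$ in a small cube around the origin belongs to an optimal packing in $p\mathbb B$.

Finally, $\nabla^2\Phi(0)=(I-ww^\top)+(I-e_1e_1^\top)$ is positive definite, because $w\ne\pm e_1$. After shrinking the cube, Proposition 4.2 holds with $k=1$. ∎

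### B.3 Independent bumps and change of measure

*Proof of Theorem 4.1.* We first prove $\mathfrak R_T\ge\sqrt T/16$ using the affine pair of Li et al., $f_\pm(x)=\frac12\pm\langle e_1,x\rangle/(4\sqrt T)$. Each hyperplane $\langle e_1,x\rangle=\pm\frac12$ contains a chord of $\mathbb B$ of length $\sqrt3\ge p\varepsilon$. Both benchmarks are thus at most $\frac12-1/(8\sqrt T)$. The two interaction laws have KL divergence at most $1/8$. By Pinsker's inequality, their expectations of $\sum_t\langle e_1,x_t\rangle$ differ by at most $T/2$. The average regret is therefore at least $\sqrt T/8-\sqrt T/16$.

It remains to treat $\varepsilon^2T\ge1$, in which case $T\ge p$. Put $h=c_3(\varepsilon^2T)^{-1/(d+4)}\le c_3$, where $c_3$ will be small in terms of $d$.

**Zones and boxes.** We group the cubes of Proposition 4.2 into $G$ *zones* of $\nu$ cubes each. Each zone will contain $m$ boxes with disjoint interiors. A box has length at least $ph$ along $e_1$ and length $h$ along the other axes.

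- If $ph\le\rho$, take $\nu=1$ and let each cube be a zone. It holds $m=\lfloor\rho/(ph)\rfloor\lfloor\rho/h\rfloor^{d-1}$ boxes.
- If $ph>\rho$, take $\nu=2\lceil ph\rceil+1\le Cph$, which is at most $k$ for small $c_3$. Form $\lfloor k/\nu\rfloor$ disjoint groups of $\nu$ consecutive cubes, and let the zones be their convex hulls. Each holds $m=\lfloor\rho/h\rfloor^{d-1}$ boxes running along its full length.

In both cases,
$$G\ge\frac p{24\nu},\qquad m\ge\frac ch,\qquad m\ge\frac{c\nu}{ph^d}.\tag{21}$$
The concentric half-size copy of any box meets at least $\nu/3$ of the cubes in its zone. Each zone splits into at most $12\nu$ sets of diameter less than one.

**The alternatives.** Fix a smooth $\chi:\mathbb R^d\to[0,1]$ supported in $(-\frac12,\frac12)^d$ and equal to one on $[-\frac14,\frac14]^d$. Choose one box uniformly and independently in each zone. For each chosen box, subtract from $\Phi$ the function $c_1h^2\chi$, rescaled to that box. Call the result $\widetilde\Phi$.

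In the coordinates $(t/p,y)$, these bumps have Hessians of norm at most $Cc_1$. By Proposition 4.2(b), $\widetilde\Phi$ is convex and $C$-Lipschitz for a small $c_1$ depending only on $d$. For a similarly small $c_2$, both
$$f_0(x)=\tfrac12+c_2\varepsilon\Phi(x/\varepsilon)\qquad\text{and}\qquad f(x)=\tfrac12+c_2\varepsilon\widetilde\Phi(x/\varepsilon)$$
are $1$-Lipschitz with values in $[0,1]$ on $\mathbb B$. Scale the zones and boxes by $\varepsilon$. The bumps now have depth $\Delta=c_1c_2\varepsilon h^2$.

Since $p\varepsilon\le1$, the scaled packings of Proposition 4.2(a) lie in $\mathbb B$. Let $v_0$ be the benchmark of $f_0$. Some optimal packing for $f_0$ has at least $\nu/3$ points at full depth in every chosen bump. The benchmark of $f$ is thus at most $v_0-G\nu\Delta/(3p)$.

Every admissible sequence has total $f_0$-loss at least $Tv_0-Cp\varepsilon\ge Tv_0-C$. Indeed, each complete block of $p$ rounds is a packing, and $f_0\ge v_0-C\varepsilon$ on the remaining rounds. If $N_z$ counts the visits to the support of the chosen bump in zone $z$, then
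$$R_T\ge\Delta\sum_{z=1}^G\Big(\frac{\nu T}{3p}-\mathbb EN_z\Big)-C.\tag{22}$$

**Change of measure.** Blocking permits at most $12\nu\lceil T/p\rceil\le n:=24\nu T/p$ visits to a zone. Fix the choices outside zone $z$. Let $\mathbb P_0$ be the interaction law with no bump in that zone, and $\mathbb P_j$ the law with a bump in its $j$th box. If $N^j$ counts the visits to the interior of that box, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\Delta^2\mathbb E_0N^j/2$. The inequalities of Pinsker and Jensen give
$$\frac1m\sum_j\mathbb E_jN^j\le n\Big(\frac1m+\frac12\sqrt{\frac{\Delta^2n}m}\Big).$$
By (21), $1/m\le Cc_3$ and $\Delta^2n/m\le C\varepsilon^2Th^{d+4}=Cc_3^{d+4}$. For small $c_3$, the right side is therefore at most $n/144=\nu T/(6p)$.

Averaging (22) over the choices gives $\mathfrak R_T\ge\Delta T/144-C$. We also know that $\mathfrak R_T\ge\sqrt T/16\ge1/16$, so the additive constant can be absorbed:
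$$\mathfrak R_T\ge c(\sqrt T+\Delta T).$$
Since $\Delta T=c_1c_2c_3^2\sqrt T(\varepsilon\sqrt T)^{d/(d+4)}$, the theorem follows. ∎

## C Proof for Period Two

*Proof of Theorem 5.1.* Put
$$\Delta=T^{-1/2}\big[1+(\varepsilon\sqrt T/r_0)^{(d-1)/(d+3)}\big].$$
We must show $R_T\le C\Delta T$, so we may assume $\Delta\le1$. Choose $\theta=\min\{1/2,\sqrt{r_0\Delta/\varepsilon}\}$. Then $v_*\le v+2\Delta$ and $N\le C\Delta^2T$. Since $D>2\varepsilon$, transfers take at most $22$ rounds.

A *query* to a branch is one cycle of a pair, with the two observations averaged. On each branch, run Algorithm 1 with period one and accuracy $\Delta$ for the convex loss $P\mapsto f[P]$.

**A best branch.** On a branch whose minimum is $v_*$, the first $j$ queries have total loss above $v_*$ at most
$$C_0\big[(j/\Delta)^{1/3}+j(\Delta+Z)\big],\tag{23}$$
simultaneously for all $j$, where $C_0$ depends only on $d$.

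To verify this, let $l$ be the last level at which a test has begun. If $l=0$, the tests use at most $\min\{j,C\Delta^{-1/2}\}\le C(j/\Delta)^{1/3}$ queries. If $l\ge1$, a test at level $l-1$ was completed, so $n_l\le Cj$. Summing Lemma 3.1(a) geometrically then bounds the cost of the tests by $Cn_l(a_l+Z)\le C(j/\Delta)^{1/3}+CjZ$. Lemma 3.1(b) covers the queries after commitment.

**The master.** Suppose that branch $u$ has received $j_u$ queries with observed mean $\bar Y_u$. Give it the index
$$I_u=\bar Y_u-(C_0+1)\Delta^{-1/3}j_u^{-2/3},$$
with $I_u=-\infty$ if $j_u=0$. Repeatedly select a branch of least index and continue its run for a batch of $b=\lceil1/\Delta\rceil$ queries.

It suffices to analyze $\lceil T/b\rceil$ batches, which contain $n\le CT$ queries. Apply (23), and Lemma 2.1 with $\delta=\Delta$, $m=1$ and $\tau=\Delta^{-2}$. They show that the index of the best branch never exceeds $v_*+Z'$, where $Z'\ge0$ and $\mathbb EZ'\le C\Delta$.

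Let $j'_u$ be the count of branch $u$ just before its last batch, or zero if it is never selected. Its index was at most $v_*+Z'$ when that batch was selected. Hence its first $j'_u$ observations sum to at most
$$j'_u(v_*+Z')+(C_0+1)(j'_u/\Delta)^{1/3}.$$
The last batches of all branches have total true loss at most $Nb$. By Cauchy–Schwarz, their total noise is at most $\sqrt N$ times the square root of the sum, over all batches, of the squared batch noise. Its expectation is therefore at most $\sqrt{Nn}$.

The noise of all $n$ queries has mean zero. Summing over the branches and using Hölder's inequality, the expected query loss above $v_*$ is at most
$$C\Delta n+CN^{2/3}(n/\Delta)^{1/3}+Nb+\sqrt{Nn}\le C\Delta T,$$
because $N\le C\Delta^2T$.

There is at most one transfer per batch, per test and per commitment. Transfers thus cost at most $C(\Delta T+N\log(e/\Delta))\le C\Delta T$. Each query occupies two rounds and $v_*\le v+2\Delta$, so $R_T\le C\Delta T$. ∎
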